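# The Complexity of Causal Discovery from Conditionally Stationary Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

In a conditionally stationary time series, each of $N$ variables has a hidden state that selects its outgoing edges, so the system moves among exponentially many regimes. The state-dependent structure, called the conditional summary graph, is known to be identifiable, but existing estimators have no recovery guarantee. We show that for bounded in-degree $\Delta$ it can be recovered exactly from one trajectory of length $O(\log N)$. For monotone message passing this takes $\tilde O(N^2)$ time. The mechanisms are nonparametric, and the states may depend on each other and on the whole history, subject only to positivity. The factor in front of $\log N$ is doubly exponential in $\Delta$, and we prove that this is unavoidable even when the ordinary summary graph is given. In contrast, when effects are additive and each state is driven by its own variable, both sample size and running time are polynomial in $\Delta$.

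## 1. Introduction

Identifiability says that a distribution determines a causal graph. It does not say how much data or computation is needed to find the graph. The gap can be large for nonstationary time series, where hidden regimes both change the graph and confound the observations.

Balsells-Rodas et al. (2025) introduced *conditionally stationary* time series, in which every variable has its own hidden state with $K$ values. Their *conditional summary graph* describes the resulting $K^N$ regimes by listing the children of each variable in each state. They prove that it is identifiable under general state dynamics, and they estimate it with a variational method, SDCI. Their proof identifies a mixture with $K^N$ components, their exact inference for recurrent states costs $O(K^N)$, and they leave the consistency of SDCI open.

This work asks whether the compact representation can also be learned without paying for $K^N$ regimes. Our contributions are as follows.

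- We give an estimator that recovers the conditional summary graph, including the number of states of each variable, from $O(\log N)$ time steps. It never infers the states and needs no Markov, stationarity or mixing assumption on them (Theorem 4.3).
- We prove that its doubly exponential dependence on the in-degree is necessary (Theorem 4.4). In the same models the summary graph has singly exponential cost. Finding which edges switch together is therefore much harder than finding the edges.
- For additive effects with determined states, we give an algorithm that runs in polynomial time with no sparsity assumption (Theorem 4.5).

For edges of strength of order $1/\Delta$, the results are:

| Setting | Target | Trajectory length |
|---|---|---|
| General states | Conditional summary graph | $\exp(2^{\Theta(\Delta)})\log N$, necessary and sufficient |
| General states, monotone aggregation | Summary graph | $\exp(\mathrm{poly}(\Delta))\log N$ suffices |
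| Determined states, additive effects | Conditional summary graph | $\mathrm{poly}(\Delta)\log N$ suffices |

## 2. Background

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. A superscript $S$ restricts a vector to the variables in $S$.

### 2.1 Conditionally Stationary Time Series

Variable $i\in[N]$ has an observed value $x_t^{(i)}\in\mathbb R^d$ and a hidden state $s_t^{(i)}\in[K_i]$, where $K_i\le K$ is unknown. Both are adapted to a filtration $(\mathcal F_t)$, which may contain further hidden variables. We observe $x_{1:T}$.

**(m1) Gaussian transitions.** For $t\ge0$,
$$x_{t+1}^{(j)}=f^{(j)}(x_t,s_t)+\varepsilon_{t+1}^{(j)},$$
where $\varepsilon_{t+1}\sim\mathcal N(0,I_{Nd})$ is independent of $\mathcal F_t$. The noise scale is known and set to one.

**(m2) State-dependent children.** In state $k$, variable $i$ has children $\mathcal C_k^{(i)}\subseteq[N]\setminus\{i\}$. Let $\mathbf{PA}_j=\{i:j\in\mathcal C^{(i)}_k\text{ for some }k\}$. The function $f^{(j)}$ involves only the states of $j$ and $\mathbf{PA}_j$. For fixed $s$, it involves only $x^{(j)}$ and those $x^{(i)}$ with $j\in\mathcal C^{(i)}_{s^{(i)}}$.

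The sets $\mathbf{PA}_j$ form the *summary graph*. By the *conditional summary graph* we mean the families
$$\mathfrak C_i=\{\mathcal C^{(i)}_k:k\in[K_i]\},\qquad i\in[N].$$
Balsells-Rodas et al. (2025) assume *unique indexing*: different states of a variable have different children. In that case $\mathfrak C_i$ gives $K_i$ and the children up to relabelling of states, which is their notion of identification for this graph.

We use one coordinate of each variable as input and output. Let $y_t^{(j)}$ and $F_j$ be the first coordinates of $x^{(j)}_{t+1}$ and $f^{(j)}$, and put $F_J=(F_j)_{j\in J}$. Let $e_i\in\mathbb R^{Nd}$ be the unit vector along the first coordinate of variable $i$, and let $\partial_i$ be the derivative along $e_i$.

### 2.2 Message Passing and Determined States

Two further conditions are used only where stated. The first is a monotone, scalar version of the SDCI decoder.

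**(m3) Monotone message passing.**
$$F_j(x,s)=g_j\Big(x^{(j)},\ \sum_{i\ne j}f_{i,j,s^{(i)}}(x^{(i)},x^{(j)})\Big).$$
The messages $f_{i,j,k}$ are real-valued and vanish when $j\notin\mathcal C_k^{(i)}$. The derivative of $g_j$ in its second argument lies in $[1/L,L]$. The model is *additive* if $g_j(u,m)=g_j(u,0)+m$.

**(m4) Determined states.** Given $\mathcal F_{t-1}$ and $x_t$, the states are independent, and $s_t^{(i)}=k$ with probability $\pi_{ik}(x_t^{(i)})$. The unknown functions $\pi_{ik}$ are $L$-Lipschitz and at least $p$.

## 3. Support Tracing

For a set $J$ of variables and a point $a\in\mathbb R^{Nd}$, consider
$$\Sigma_J(a)=\{F_J(a,s):s\text{ a state configuration}\}.$$
Given $x_t=a$, the vector $y_t^J$ is a Gaussian mixture with centres $\Sigma_J(a)$. The state dynamics affect the mixture weights but cannot move the centres. Our estimator, *support tracing*, follows these centres near a few random points, called *probes*. It has three stages.

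**Finding parents.** If we condition on all parents of $j$, only finitely many centres remain. If we omit one, the centres fill an interval. This identifies $\mathbf{PA}_j$ by a search over subsets. Under (m3), a pairwise comparison of exponential moments replaces the search.

**Finding traces.** Move the probe along $e_i$. A centre belonging to state $k$ of variable $i$ then moves exactly in the coordinates $\mathcal C_k^{(i)}\cap J$. The velocities of the centres therefore reveal the *trace*
$$\mathfrak C_i|_J=\{\mathcal C\cap J:\mathcal C\in\mathfrak C_i\}.$$

**Gluing traces.** A family of at most $K$ sets can be rebuilt from its traces on sets of size at most $K$, using one trace per child. Thus no bound on the out-degree is needed.

## 4. Theoretical Considerations

**Definition 4.1 (Learnability).** A graph is *$(A,e)$-learnable* over a class of models if, for every $\delta\le1/2$, some randomised estimator does the following on every model in the class. It reads at most $A\log(N/\delta)$ steps of one trajectory, performs at most $AN^e\log^2(N/\delta)$ operations, and returns the graph exactly with probability at least $1-\delta$. Operations are real arithmetic and evaluations of elementary functions.

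We use three assumptions.

**(a1) Regularity.** We have $\|f^{(j)}\|\le L$. Each $F_j(\cdot,s)$ is $C^2$, with first and second partial derivatives bounded by $L$.

**(a2) Faithfulness with margin $\gamma$.** For each $i\in\mathbf{PA}_j$, outside a subset of $[0,1]^{Nd}$ of volume at most $1/(4K)$, we have $|\partial_iF_j(x,s)|\ge\gamma$ on that cube for all $s$ with $j\in\mathcal C^{(i)}_{s^{(i)}}$.

**(a3) Positivity.** For all $t\ge1$, all $S\subseteq[N]$ and all configurations $s$,
$$\Pr(s_t^S=s^S\mid\mathcal F_{t-1},x_t)\ge p^{|S|}.$$

Let $\mathcal M(N,\Delta,\gamma)$ contain the models that satisfy (m1–m2), (a1–a3) and $|\mathbf{PA}_j|\le\Delta$ for all $j$. We take $K\ge2$, $\Delta\ge1$ and $\gamma\le1\le L$. The estimator knows the bounds $K,L,p,\Delta,\gamma$. Constants $c,C>0$ depend only on $d,K,L,p$ and may change between uses.

**Remark 4.2.** Balsells-Rodas et al. (2025) assume that derivatives along active edges are nonzero almost everywhere. Every such model satisfies (a2) for some $\gamma>0$. With a fixed finite set of edge types and a shared aggregator, $\gamma$ does not depend on $N$, because there are finitely many local mechanisms up to relabelling. Their argument also counts mixture components, which requires positive weights, and (a3) is a uniform version of this requirement. It holds whenever the states are drawn from independent softmaxes with bounded logits, however those logits depend on the history.

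**Theorem 4.3 (General states).** *Let $A=\exp((2^\Delta/\gamma)^C)$. Over $\mathcal M(N,\Delta,\gamma)$:*

1. *The conditional summary graph is $(A,\Delta+1)$-learnable.*
2. *Under (m3), it is $(A,2)$-learnable.*
3. *Under (m3), the summary graph is $(\exp(C\Delta^2/\gamma^8),2)$-learnable.*

**Theorem 4.4 (Lower bound).** *Let $d=1$, $K=4$, $L=2$ and $p=1/8$. There are absolute constants $c,\Delta_0>0$ such that the following holds for $\Delta\ge\Delta_0$ and $N\ge\Delta^2$. Any estimator that returns the conditional summary graph with probability at least $1/2$ on every model in $\mathcal M(N,\Delta,c/\Delta)$ needs*
$$T\ge\exp(2^{c\Delta})\log N.$$
*This holds already for a set of additive models that satisfy unique indexing and share one summary graph.*

For these parameters, the shortest sufficient trajectory length $T^*$ therefore satisfies
$$\log\log\frac{T^*}{\log N}=\Theta(\Delta).$$

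**Theorem 4.5 (Determined states).** *Over the additive models in $\mathcal M(N,\Delta,\gamma)$ that satisfy (m4), the conditional summary graph is $((2\Delta/\gamma)^C,2)$-learnable. Taking $\Delta=N-1$, it is learnable in time polynomial in $N$ and $1/\gamma$ with no sparsity assumption.*

*Proof sketch.* Complete proofs are in Appendices A–C.

(i) For Theorem 4.3, fresh noise visits every small cube whatever the past, so martingale concentration replaces mixing. A pigeonhole argument recovers velocities even when centres cross. For the pairwise test, confounding changes a log-moment of order $\theta$ by $O(\Delta+\sqrt{\Delta\theta})$, while an edge changes it linearly in $\theta$.

(ii) For Theorem 4.4, we choose weak parents whose sums form an exponentially fine net for every input. Their states can then imitate an extra state of another parent, matching exponentially many moments. Gaussian noise turns this into a doubly exponentially small divergence.

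(iii) For Theorem 4.5, the conditional log-Laplace transform is a sum over parents, and each summand can be learned up to a constant. Cross-multiplication removes the constant and leaves a moment problem with at most $K^2$ atoms, whatever the degree.

Some restriction such as (m3) is needed for a pairwise test. Let $d=1$, let all variables except $j$ be pure noise, and set $F_j=\cos(2\pi\sum_{i\in\mathbf{PA}_j}G(x^{(i)}))$, where $G$ is the Gaussian distribution function. Each $G(x_t^{(i)})$ is uniform on $[0,1]$. Hence $y_t^{(j)}$ is independent of $x_t^S$ whenever $S$ omits a parent.

## 5. Related Work

Regime-dependent causal discovery was studied by Saggioro et al. (2020), and SDCI builds on the amortised method of Löwe et al. (2022). Identifiability of switching models (Balsells-Rodas et al., 2024) has recently been extended to multiple lags and recurrent switches (Balsells-Rodas et al., 2026a,b), and to instantaneous effects (Hulsman et al., 2026). These results concern the population distribution and a global regime variable. Wang and Tyagi (2026) give finite-sample bounds for nonlinear switched systems whose modes are observed and i.i.d. Rabel and Runge (2025) avoid enumerating global regimes through local tests that exploit patterns such as persistence. Our states may change at every step. We know of no earlier finite-sample guarantee or lower bound for the conditional summary graph.

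Our upper bounds parallel those for Ising models (Bresler, 2015; Klivans and Meka, 2017), where the necessary dependence on degree is singly exponential (Santhanam and Wainwright, 2012). Shen et al. (2026) learn fully observed Gaussian graphical models from one trajectory without mixing.

Several of our tools have precedents. Vidal et al. (2003) identify linear hybrid systems from constraints that ignore the switching law, and Meister (2006) estimates supports under measurement error. Gnecco et al. (2021) and Bodik and Pasche (2024) use extremes to resist confounding under heavy tails. The gluing lemma follows the argument of Bondy (1972), and the regression in Appendix C adapts the Sparsitron of Klivans and Meka (2017). Moment comparison for Gaussian mixtures is standard (Cai and Low, 2011; Wu and Yang, 2020), as is the duality for norming sets (Jetter et al., 1999).

## 6. Conclusions

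Learning a conditional summary graph does not require handling its $K^N$ regimes. The cost is logarithmic in the number of variables. It is doubly exponential in the in-degree when states can coordinate, and polynomial for additive effects with determined states.

These are complexity results, and the constants are large. They assume bounded mechanisms and a known noise scale, and positivity excludes deterministic state rules. They do not establish consistency of the SDCI objective itself. Autonomous states with memory are covered by Theorem 4.3, but whether they allow polynomial dependence on $\Delta$ remains open.

## Appendix A. Recovery under General States

### A.1 Preliminaries

All statistics are averages, written $\operatorname{av}$, over the even times $2\le t<T$. Put $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. We use two facts throughout.

**(P1)** Given $\mathcal F_{t-1}$, the coordinates of $x_t$ are independent unit Gaussians with means in $[-L,L]$. Each has density at least $c$ on $[-1,3]$. So for $r\le1$ and $a\in[0,2]^{Nd}$, the event $\|x_t^S-a^S\|\le r$ has conditional probability between $(cr)^{d|S|}$ and $r^{d|S|}$.

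**(P2)** Suppose $\zeta_t$ is $\mathcal F_{t+1}$-measurable and $|\zeta_t|\le B$. Along even times, the $\zeta_t-\mathbb E_t\zeta_t$ are martingale differences. By the Azuma–Hoeffding inequality, $|\operatorname{av}(\zeta_t-\mathbb E_t\zeta_t)|\le\alpha$ except with probability $2\exp(-cT\alpha^2/B^2)$.

Let $i\notin J$ and $|J|\le K$. Call $a\in[0,1]^{Nd}$ *good for $(i,J)$* if $|\partial_iF_j(a,s)|\ge\gamma$ for all $s$ and all $j\in J\cap\mathcal C^{(i)}_{s^{(i)}}$. By (a2), a uniform point is good with probability at least $3/4$.

Draw $C\log(N/\delta)$ uniform probes, independently of the data. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ a strict majority of them is good for each $(i,J)$. We fix such probes from now on.

**Lemma A.1 (Progressions).** *Consider at most $M$ sequences $z_m+\ell w_m$. Suppose that for each $\ell=0,\dots,M$, the point $z+\ell w$ is within $\alpha$ of some $z_m+\ell w_m$. Then $\|w-w_m\|\le2\alpha$ for some $m$.*

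*Proof.* Two values $\ell\ne\ell'$ use the same $m$. Subtracting gives $|\ell-\ell'|\,\|w-w_m\|\le2\alpha$. ∎

**Lemma A.2 (Gluing).** *A nonempty family $\mathfrak C$ of at most $K$ subsets of a known set $V$ can be computed from $|V|$ adaptively chosen traces, each on a set of size at most $K$.*

*Proof.* Process the elements one at a time, and let $U$ be the set processed so far. Maintain $\mathfrak C|_U$ and a set $J_0\subseteq U$ on which the members of $\mathfrak C|_U$ are all distinct. The size of $J_0$ is kept below the number of these members. Start with $U=J_0=\emptyset$.

For a new element $j$, request the trace on $J_0\cup\{j\}$. Since $\mathcal C\cap J_0$ determines $\mathcal C\cap U$ for $\mathcal C\in\mathfrak C$, the answer gives $\mathfrak C|_{U\cup\{j\}}$. If the number of members has grown, add $j$ to $J_0$. Otherwise $J_0$ still separates them. ∎

### A.2 Estimating the Centres

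Let $\bar J=J\cup\bigcup_{j\in J}\mathbf{PA}_j$ and $D=K(\Delta+1)$. If $|J|\le K$, then $|\bar J|\le D$.

**Lemma A.3.** *Let $|J|\le K$, $|S|\le D$, $a\in[0,2]^{Nd}$ and $0<\eta\le1$. Put $A_\eta=\exp((D/\eta)^C)$. In $A_\eta T$ operations one can compute a finite set $\hat\Sigma(J,S,a)$ such that, except with probability $A_\eta e^{-T/A_\eta}$:*

*(i) for every $b\in[0,2]^{Nd}$ with $b^S=a^S$, every point of $\Sigma_J(b)$ is within $\eta$ of $\hat\Sigma$;*

*(ii) if $S\supseteq\bar J$, every point of $\hat\Sigma$ is within $\eta$ of $\Sigma_J(a)$.*

*Proof.* Let $\omega=1/(2L)$, and let $R$ be a sum of $2n$ independent random signs, with $n$ chosen below. Define
$$\phi(u)=\prod_{j\in J}\cos^{2n}(\omega u_j),\qquad \psi(u)=\prod_{j\in J}\mathbb E_R\big[e^{\omega^2R^2/2}\cos(\omega Ru_j)\big].$$
Since $\cos^{2n}v=\mathbb E\cos(Rv)$, we have $\mathbb E\psi(u+\varepsilon)=\phi(u)$ for a standard Gaussian $\varepsilon$. Also $|\psi|\le e^{Kn^2}$ and $\phi\ge0$. For $\|u\|\le2L$,
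$$1-Kn\omega^2\|u\|^2\le\phi(u)\le\exp(-n\omega^2\|u\|^2).$$

Set $r=1/(nLDd)$ and $\beta=(p(cr)^d)^{2D}$, with $c$ from (P1). As $\log(1/\beta)\le CD\log(nD)$, we can choose $n=\lceil C(D/\eta)^3\rceil$ so that
$$n\ge2K,\qquad 1/n\le\eta/2,\qquad e^{-n\omega^2\eta^2/4}\le\beta/8.$$

Let $I_t$ indicate that $\|x_t^S-a^S\|\le r$. For $z$ in a grid of mesh at most $1/n$ in $[-L,L]^J$, put
$$Z(z)=\operatorname{av}\,I_t\,\psi(y_t^J-z),\qquad \hat\Sigma=\{z:Z(z)>\beta/4\}.$$
Each summand has conditional mean $\mathbb E_t[I_t\,\phi(F_J(x_t,s_t)-z)]$. By (P2), every $Z(z)$ is within $\beta/8$ of the average of these means, except with the stated probability.

For (i), let $z$ be the grid point nearest to $F_J(b,s)$. Consider the event that $x_t$ is within $r$ of $b$ on $S\cup\bar J$ and that $s_t^{\bar J}=s^{\bar J}$. By (P1) and (a3), it has conditional probability at least $\beta$. On this event $I_t=1$ and $\|F_J(x_t,s_t)-z\|\le2/n$, so $\phi\ge1/2$. Hence $Z(z)\ge3\beta/8$ and $z\in\hat\Sigma$.

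For (ii), let $z$ be farther than $\eta$ from $\Sigma_J(a)$. Whenever $I_t=1$, we have $\|F_J(x_t,s_t)-z\|\ge\eta/2$. Each conditional mean is then at most $\beta/8$, so $Z(z)\le\beta/4$. ∎

### A.3 Parents and Traces

Let $M=K^D$. This bounds the number of distinct functions $F_J(\cdot,s)$ for $|J|\le K$. Set
$$h=\frac{\gamma}{30LM^2},\qquad \eta=LM^2h^2=\frac{h\gamma}{30},\qquad a_\ell=a+\ell he_i\quad(0\le\ell\le M).\tag{1}$$
We apply Lemma A.3 with this $\eta$, and assume for now that every application succeeds.

**Parents.** Fix $j$. Say that a set $S\ni j$ with $|S|\le\Delta+1$ *passes* if, at every probe $a$, the set $\hat\Sigma(\{j\},S,a)$ can be covered by $M$ intervals of length $2\eta$. If $S\supseteq\mathbf{PA}_j$, it passes by (ii).

Suppose that $S$ passes but omits a parent $i$. Take a probe $a$ that is good for $(i,\{j\})$, and a configuration $s$ in which the edge $i\to j$ is active. By Taylor's theorem, $F_j(a+ue_i,s)$ sweeps an interval of length at least $\gamma^2/(2L)$ as $u$ runs over $[0,\gamma/L]$. By (i), this interval is covered by $M$ intervals of length $4\eta$. This is impossible, since $4M\eta<\gamma^2/(2L)$. So the smallest passing set is $\mathbf{PA}_j\cup\{j\}$.

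**Traces.** The sets $\bar J$ are now known. Fix $i\notin J$ and a probe $a$. Write $w_s=h\,\partial_iF_J(a,s)$, and call these vectors the *true steps*. Taylor's theorem gives
$$\|F_J(a_\ell,s)-F_J(a,s)-\ell w_s\|\le\eta.\tag{2}$$

Search over $(z,w)$ in a grid of mesh at most $\eta/(M+1)$ in $[-L,L]^J\times[-L,L]^J$. Accept $w$ if, for some $z$, the point $z+\ell w$ is within $3\eta$ of $\hat\Sigma(J,\bar J,a_\ell)$ for every $\ell$.

By (2) and (i), the rounding of every true step is accepted. Conversely, by (ii) and (2), an accepted sequence is within $5\eta$ of some $F_J(a,s)+\ell w_s$ at each $\ell$. By Lemma A.1, the accepted steps are therefore within Hausdorff distance $10\eta=h\gamma/3$ of the true steps.

At a good probe, coordinate $j$ of $w_s$ has magnitude at least $h\gamma$ if $j\in\mathcal C^{(i)}_{s^{(i)}}$, and it is zero otherwise. Hence
$$\mathfrak C_i|_J=\big\{\{j\in J:|w_j|>h\gamma/2\}:w\text{ accepted}\big\}.\tag{3}$$
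A majority vote over the probes returns the trace.

**Proof of Theorem 4.3(1).** Find all parent sets. Then apply Lemma A.2 to each $\mathfrak C_i$, taking $V$ to be the children of $i$ in the summary graph. This requires at most $N\Delta$ traces.

As long as earlier answers are correct, every application of Lemma A.3 belongs to a list fixed in advance. This list has at most $CMN^{\Delta+K+1}\log(N/\delta)$ entries, and $A_\eta\le\exp((2^\Delta/\gamma)^C)$. A union bound gives the stated trajectory length. After enlarging $C$ in $A$, the parent search costs at most $\frac12AN^{\Delta+1}\log^2(N/\delta)$ operations, and the remaining stages cost at most $\frac12AN^2\log^2(N/\delta)$. ∎

### A.4 A Pairwise Test for Monotone Message Passing

We now prove part (3). Part (2) follows by using this test in place of the parent search.

Fix $i\ne j$ and a probe $a$. In this subsection, set
$$h=\frac{\gamma}{4KL},\qquad \kappa=\frac{h\gamma}{2L^2},\qquad a_\ell=a+\ell he_i\quad(0\le\ell\le2K).$$
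Let $v$ collect the values of the variables in $\mathbf{PA}_j\setminus\{i\}$. For a sign $\sigma$ and $\theta\ge1$, define
$$H_{\sigma,\ell}(v)=\max_s\ \sigma F_j\big(a_\ell^{(i)},a^{(j)},v,s\big),\qquad \Gamma_{\sigma,\ell}=\log\mathbb E_{v\sim\mathcal N(0,I)}\,e^{\theta H_{\sigma,\ell}(v)}.$$

**Step 1: edges change $\Gamma$.** If $i\notin\mathbf{PA}_j$, then $\Gamma_{\sigma,\ell}$ does not depend on $\ell$.

Suppose that $i\in\mathbf{PA}_j$ and that $a$ is good for $(i,\{j\})$. In every state of $i$ that activates the edge, $|\partial_iF_j|\ge\gamma/2$ on the segment from $a_0$ to $a_{2K}$. Since $g_j$ is $L$-Lipschitz in its second argument, the message of that state differs by at least $L\kappa$ between any two of the points $a_\ell$.

At each $a_\ell$, choose the active state $k$ whose message is largest in absolute value, and let $\sigma$ be the sign of that message. Inactive messages are zero, so $k$ maximises $\sigma f_{i,j,k}$ over all states. Two of the $2K+1$ points share the same pair $(k,\sigma)$. So $\max_k\sigma f_{i,j,k}$ differs by at least $L\kappa$ between them.

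By monotonicity of $g_j$, after ordering these two points we have $H_{\sigma,\ell}(v)\ge H_{\sigma,\ell'}(v)+\kappa$ for all $v$. Therefore
$$\Gamma_{\sigma,\ell}\ge\Gamma_{\sigma,\ell'}+\theta\kappa.\tag{4}$$

**Step 2: the past has a smaller effect.** Let $|H|\le L$, and write $E_\mu=\mathbb E_{v\sim\mathcal N(\mu,I)}e^{\theta H(v)}$. Suppose that $|\mu|\le b:=L\sqrt{d\Delta}$.

Under $\mathcal N(\mu,I)$, the log-likelihood ratio against $\mathcal N(0,I)$ has law $\mathcal N(|\mu|^2/2,|\mu|^2)$. It exceeds $\lambda=b^2/2+2b\sqrt{L\theta}$ with probability at most $e^{-2L\theta}$. Thus
$$E_\mu\le e^\lambda E_0+e^{-L\theta}\le2e^\lambda E_0.$$
Exchanging the two laws gives
$$|\log E_\mu-\log E_0|\le\lambda+\log2.\tag{5}$$

**Step 3: the statistic.** Let $I_t$ indicate that $x_t$ is within $1/\theta$ of $a_\ell$ on $\{i,j\}$. Put
$$\zeta_t=I_t\exp\big(\theta\min\{\sigma y_t^{(j)},L+\theta\}-\theta^2/2\big),\qquad Z_{\sigma,\ell}=\operatorname{av}\zeta_t.$$
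For a standard Gaussian $\varepsilon$, we have $\mathbb E[e^{\theta\varepsilon-\theta^2/2}\mathbf 1\{\varepsilon\le\theta\}]=1/2$. Hence $\mathbb E[\zeta_t\mid\mathcal F_t]$ lies between $1/2$ and $1$ times $I_te^{\theta\sigma F_j(x_t,s_t)}$.

When $I_t=1$, replacing $(x_t^{(i)},x_t^{(j)})$ by $(a_\ell^{(i)},a^{(j)})$ changes $\theta F_j$ by at most $2dL$. Given $\mathcal F_{t-1}$ and $x_t$, the maximising configuration of the parents has probability at least $p^\Delta$. By (P1),
$$\tfrac12p^\Delta(c/\theta)^{2d}e^{-2dL}E_\mu\ \le\ \mathbb E_t\zeta_t\ \le\ e^{2dL}E_\mu,$$
where $H=H_{\sigma,\ell}$ and $\mu$ is the conditional mean of $v$. With (5), for every past,
$$|\log\mathbb E_t\zeta_t-\Gamma_{\sigma,\ell}|\le C(\Delta+\sqrt{\Delta\theta}).$$

Choose $\theta=C'\Delta/\kappa^2$, with $C'$ so large that this bound and $\log2$ are both less than $\theta\kappa/8$. We have $0\le\zeta_t\le e^{C\theta^2}$ and $\mathbb E_t\zeta_t\ge e^{-C\theta}$. By (P2), $T=e^{C\theta^2}\log(N/\delta)$ steps put every statistic within a factor of two of its average conditional mean, with probability at least $1-\delta/4$. On this event,
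$$|\log Z_{\sigma,\ell}-\Gamma_{\sigma,\ell}|<\theta\kappa/4.$$

Declare $i\to j$ if $Z_{\sigma,\ell}>e^{\theta\kappa/2}Z_{\sigma,\ell'}$ for some probe and some $\sigma,\ell,\ell'$. No non-edge is declared, and by (4) every edge is. Finally, $\theta^2\le C\Delta^2/\gamma^8$, and the tests take $O(N^2T\log(N/\delta))$ operations. ∎

## Appendix B. The Lower Bound

### B.1 Sums That Are Dense for Every Input

For $u\in[-1,1]^2$ and $\tau\in[-1,1]$, consider the list of four points
$$\mathcal Q(\tau,u)=\big((0,0),\ (\tau,0),\ (0,\tau),\ (\tau,\tau)+u\big).$$

**Lemma B.1.** *There is an absolute constant $c_1>0$ such that, for every $B$ and all large $n$, there are $u_1,\dots,u_n\in[-1,1]^2$ with the following property. Let $\tau\in[-1,1]^n$ be arbitrary, let $X_l$ be independent and uniform on $\mathcal Q(\tau_l,u_l)$, and put $X=\sum_lX_l$. Then every $b$ with $\|b\|\le B$ is within $e^{-c_1n}$ of the support of $X-\mathbb EX$.*

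*Proof.* Put $c_0=1/100$, $c_1=c_0^2/8$ and $\rho=e^{-2c_1n}$. Define
$$V(\xi)=\frac1n\sum_l\sin^2(\xi\cdot u_l/2).$$

*Choice of the $u_l$.* Draw them independently and uniformly. For $|\xi|\ge1$,
$$\mathbb EV(\xi)=\frac12\Big(1-\frac{\sin\xi_1}{\xi_1}\,\frac{\sin\xi_2}{\xi_2}\Big)\ge3c_0.$$
So $V(\xi)<2c_0$ has probability at most $e^{-2c_0^2n}$. The function $V$ is 1-Lipschitz, and the annulus $1\le|\xi|\le\rho^{-2}$ has a $c_0$-net of size $O(e^{c_0^2n})$. Hence some choice gives $V\ge c_0$ on the whole annulus. Concavity of the sine on $[0,\pi/2]$ extends this to
$$V(\xi)\ge c_0\min\{1,|\xi|^2\}\qquad\text{for }|\xi|\le\rho^{-2}.\tag{6}$$

*A bound that does not involve $\tau$.* Write $\alpha=\xi_1\tau_l$ and $\zeta=\xi\cdot u_l$. Pair the first two and the last two points of $\mathcal Q$. This gives
$$|\mathbb Ee^{\mathrm i\xi\cdot X_l}|^2\le\frac12\Big(\cos^2\frac\alpha2+\cos^2\frac{\alpha+\zeta}2\Big)\le\frac{1+|\cos(\zeta/2)|}2\le1-\frac14\sin^2\frac\zeta2 .$$
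So the characteristic function $\chi$ of $X-\mathbb EX$ satisfies $|\chi(\xi)|\le e^{-nV(\xi)/8}$.

*Inversion.* Add independent $\mathcal N(0,\rho^2I)$ noise to $X-\mathbb EX$. The resulting density at $b$ is
$$\frac1{(2\pi)^2}\int\chi(\xi)\,e^{-\mathrm i\xi\cdot b-\rho^2|\xi|^2/2}\,d\xi.$$
All estimates below are uniform in $\tau$ and $b$.

For $|\xi|\le n^{-2/5}$, Taylor expansion gives $\chi(\xi)=\exp(-\frac12\operatorname{Var}(\xi\cdot X)+O(n|\xi|^3))$. The integrand is therefore $(1+o(1))\exp(-\frac12\operatorname{Var}(\xi\cdot X))$. Since $\operatorname{Var}(\xi\cdot X)\le8n|\xi|^2$, this region contributes real part at least $c/n$.

By (6), the region $n^{-2/5}<|\xi|\le1$ contributes $O(e^{-c_0n^{1/5}/8})$, and the region $1<|\xi|\le\rho^{-2}$ contributes $O(e^{c_0^2n-c_0n/8})$. The rest contributes $O(\rho^{-2}e^{-1/(2\rho^2)})$. All three are $o(1/n)$, so the density at $b$ is at least $c/n$.

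If no support point were within $\sqrt\rho=e^{-c_1n}$ of $b$, the density would be at most $\rho^{-2}e^{-1/(2\rho)}=o(1/n)$. This is a contradiction. ∎

### B.2 One Block

Let $v_1=(1,0)$, $v_2=(0,1)$ and $v_3=(-1,-1)$, and let $\mathcal H$ be their convex hull. Every point of $\mathcal H$ has a barycentric coordinate of at least $1/3$, so
$$\mathcal H\subseteq\bigcup_{k=1}^3\big(\tfrac13v_k+\tfrac23\mathcal H\big).\tag{7}$$
The origin is interior to $\mathcal H$. Fix $0<\kappa\le1/100$ such that the $7\kappa$-neighbourhood of $\frac23\mathcal H$ lies in $(1-\kappa)\mathcal H$. Let $n=\lfloor(\Delta-1)/2\rfloor$, and take $u_1,\dots,u_n$ from Lemma B.1 with $B=4/\kappa$.

A *block* has $2n+1$ inputs and two outputs. The inputs are pure noise. The outputs have one state and no children. Their mean $F(x,s)\in\mathbb R^2$ is the sum of the following messages, where $\tau$ denotes $\tanh$ of the sender's value.

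- One *pivot* sends $(\frac13+\frac\kappa n\tau)v_k$ in state $k\in\{1,2,3\}$. It may also have a fourth, *silent* state, in which it sends zero.
- Each of $n$ *coarse* inputs sends $\frac1n(1+\kappa\tau)v_k$ in state $k\in\{1,2,3\}$.
- The $l$-th of $n$ *fine* inputs has four states, in which it sends $\frac\kappa n$ times the four points of $\mathcal Q(\tau,u_l)$.

In each state, an input affects the first output, the second, both or neither. Different states of an input have different children, so unique indexing holds. The model is additive, has in-degree at most $\Delta$, and satisfies (a1) with $L=2$. It satisfies (a2) with $\gamma=c/\Delta$, since $\tanh'\ge0.4$ on $[0,1]$.

Let $\Omega_*$ be the set of configurations with a silent pivot, and let $\Omega_0$ contain the others.

**Lemma B.2.** *Fix any $x$ and any $s\in\Omega_*$. Every $z$ with $\|z-F(x,s)\|\le\kappa$ is within $e^{-c_1n}$ of $\{F(x,s'):s'\in\Omega_0\}$.*

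*Proof.* The coarse sum is within $\kappa$ of $\mathcal H$, and the fine sum has norm at most $2\kappa$. So $z$ is within $4\kappa$ of $\mathcal H$. By (7), it is within $4\kappa$ of $\frac13v_k+\frac23\mathcal H$ for some $k$. Put the pivot in state $k$.

Subtract from $z$ the pivot's message and the mean of the fine sum under uniform states. The result $z'$ is within $7\kappa$ of $\frac23\mathcal H$, so it lies in $(1-\kappa)\mathcal H$.

The coarse magnitudes $(1+\kappa\tau)/n$ are at most $2/n$, and their total $\alpha$ is at least $1-\kappa$. We can therefore write $z'=\sum_m\beta_mv_m$ with $\beta_m\ge0$ and $\sum_m\beta_m=\alpha$. Cut the list of coarse inputs at the partial sums nearest to $\beta_1$ and $\beta_1+\beta_2$. Give the three pieces the states $1,2,3$. The coarse sum is then within $4/n$ of $z'$.

The remaining error is $\frac\kappa nb$ with $\|b\|\le4/\kappa$. Lemma B.1 supplies fine states that reduce it to at most $e^{-c_1n}$. ∎

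### B.3 Hiding the Silent State

Set
$$R=\big\lfloor(\kappa e^{c_1n}/8)^{1/2}\big\rfloor.$$
Let $q$ be a polynomial on $\mathbb R^2$ of degree at most $R$. Fix $x$ and $s\in\Omega_*$, and let $m$ be the maximum of $|q|$ on the square of radius $\kappa$ around $F(x,s)$.

Markov's inequality states that $\max|g'|\le R^2\max|g|$ on $[-1,1]$ for polynomials $g$ of degree at most $R$. So both partial derivatives of $q$ are bounded by $R^2m/\kappa$ on the square.

Move any point of the square inward by at most $e^{-c_1n}$ and apply Lemma B.2. This shows that the point is within $2e^{-c_1n}$ of some $F(x,s')$ that lies in the square and has $s'\in\Omega_0$. Between these two points, $q$ changes by at most $4e^{-c_1n}R^2m/\kappa\le m/2$. Consequently
$$|q(F(x,s))|\le m\le2\max_{s'\in\Omega_0}|q(F(x,s'))|.\tag{8}$$

Let $U_*$ and $U_0$ be the uniform laws on $\Omega_*$ and $\Omega_0$. By (8), the map
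$$\big(q(F(x,s'))\big)_{s'\in\Omega_0}\ \longmapsto\ \mathbb E_{s\sim U_*}\,q(F(x,s))$$
is a well-defined linear functional of norm at most two on a subspace of $\ell^\infty(\Omega_0)$. By the Hahn–Banach theorem, it is represented by a signed measure $\lambda_x$ on $\Omega_0$ with $\|\lambda_x\|_1\le2$. Among such measures, choose the one of least Euclidean norm. It is a semialgebraic function of the points $F(x,s)$, so it is measurable in $x$.

Taking $q=1$ shows that $\lambda_x$ has total mass one. Its positive part $\lambda_x^+$ thus has mass $m_x\le3/2$, and its negative part $\lambda_x^-$ has mass $m_x-1$. Define two laws on the states:
$$Q_x=\tfrac13\lambda_x^++\big(1-\tfrac{m_x}3\big)U_0,\qquad P_x=\tfrac13(U_*+\lambda_x^-)+\big(1-\tfrac{m_x}3\big)U_0.$$
The pivot has three states under $Q_x$ and four under $P_x$.

Each law dominates one half of the uniform law on its own configuration space. Any assignment to a nonempty set $S$ of variables therefore has probability at least $\frac124^{-|S|}\ge8^{-|S|}$. This gives (a3).

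Let $\mu$ and $\mu'$ be the laws of $F(x,s)$ under $P_x$ and $Q_x$. Since $P_x-Q_x=\frac13(U_*-\lambda_x)$, their moments agree up to degree $R$. Translate both by their common mean, so that they are supported in $|z|^2\le32$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. Jensen's inequality gives $\mu'*\varphi\ge e^{-16}\varphi$. Bounding the KL divergence by the $\chi^2$ divergence, we obtain for large $n$
$$\begin{aligned}\mathrm{KL}(\mu*\varphi\,\|\,\mu'*\varphi)&\le e^{16}\int\frac{(\mu*\varphi-\mu'*\varphi)^2}{\varphi}\\&=e^{16}\iint e^{z\cdot z'}\,d(\mu-\mu')(z)\,d(\mu-\mu')(z')\\&\le4e^{16}\sum_{k>R}\frac{32^k}{k!}\ \le\ e^{-R}.\end{aligned}\tag{9}$$
This bound holds for every $x$.

### B.4 Proof of Theorem 4.4

Form $B_N=\lfloor N/(2n+3)\rfloor$ disjoint blocks, leave the other variables isolated, and set $x_0=0$. At each time, draw the states afresh given $x_t$, independently across blocks. In model $0$, every block uses $Q_{x_t}$. In model $b\in[B_N]$, block $b$ uses $P_{x_t}$ instead.

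All these models lie in $\mathcal M(N,\Delta,c/\Delta)$ and have the same summary graph. Their conditional summary graphs differ, because only the pivot of block $b$ has a state without children.

In each model the observations form a Markov chain. By (9) and the chain rule, their laws satisfy $\mathrm{KL}(\mathbb P_b\|\mathbb P_0)\le Te^{-R}$. For uniform $b$, the mutual information between $b$ and the data is therefore at most $Te^{-R}$. By Fano's inequality, any estimator finds $b$ with probability at most
$$\frac{Te^{-R}+\log2}{\log B_N}.$$
For large $\Delta$ and $N\ge\Delta^2$, we have $B_N\ge\max\{16,N^{1/3}\}$. Success with probability $1/2$ thus requires $T\ge\frac1{12}e^R\log N$. Since $R$ grows exponentially in $\Delta$, the theorem follows. ∎

## Appendix C. Recovery under Determined States

Fix $J$ with $|J|\le K$, a variable $i\notin J$ and a probe $a$. We use the definitions in (1), now with $M=K^2$. In particular, $\eta$ is a constant multiple of $\gamma^2$, whatever the degree. Set
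$$\Theta=\{0,\dots,2M\}^J,\qquad \rho=c_2\eta^{2M},$$
where $c_2$ is a small constant chosen last.

Let $s_k$ be the configuration with variable $i$ in state $k$ and all others in state 1. Define
$$z_{\ell k}=F_J(a_\ell,s_k),\qquad \nu_\ell=\sum_k\pi_{ik}(a_\ell^{(i)})\,\delta_{z_{\ell k}}.$$
For a finite measure $\nu$, write $\nu[\theta]=\int e^{\theta\cdot z}d\nu(z)$.

### C.1 Isolating One Parent

**Lemma C.1.** *With $T=(2\Delta/\rho)^C\log(N/\delta)$, all ratios $\nu_\ell[\theta]/\nu_0[\theta]$ can be estimated within $C\rho$. With probability at least $1-\delta/2$, this holds simultaneously for all $i$, $J$, $\ell$, $\theta\in\Theta$ and probes. For one $J$ and one probe, the estimates for all $i$ take $(2\Delta/\rho)^CNT$ operations.*

*Proof.* Fix $\theta$. By (m4), the conditional mean of $e^{\theta\cdot y_t^J-|\theta|^2/2}$ given $\mathcal F_{t-1}$ and $x_t$ is $\Phi(x_t)$, where
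$$\Phi(x)=\sum_s\Big(\prod_l\pi_{l,s^{(l)}}(x^{(l)})\Big)e^{\theta\cdot F_J(x,s)}.$$
We have $|\log\Phi|\le B_0:=2MKL$. The function $\Phi$ depends only on the at most $D$ variables in $\bar J$, and it is $C$-Lipschitz in each of them.

Additivity and the conditional independence of the states give, whenever $x^J=a^J$,
$$\log\Phi(x)=\lambda_0+\sum_{l\notin J}\lambda_l(x^{(l)}),\qquad \lambda_l(0)=0.$$
Each $\lambda_l$ is $C$-Lipschitz and bounded by $2B_0$, and it vanishes unless $l\in\bar J$. Moreover,
$$\lambda_i(a_\ell^{(i)})-\lambda_i(a_0^{(i)})=\log\frac{\nu_\ell[\theta]}{\nu_0[\theta]}.\tag{10}$$

*Discretisation.* Let $r=\rho^{1+d}/D$. Partition the box $[-L-1/r,L+1/r]^d$ into $P\le Cr^{-2d}$ cubes of side at most $r$. Let the feature vector $\chi(x)$ consist of the constant 1 and the indicators that $x^{(l)}$ lies in each cube, for $l\notin J$.

Let $\beta^*$ list $\lambda_0$ and the values of the $\lambda_l$ at the cube centres. Then $\|\beta^*\|_1\le W:=B_0(1+2DP)$. The number $m_t^*=\langle\beta^*,\chi(x_t)\rangle$ equals $\log\Phi$ at a modified point. In that point, $x_t^J$ is replaced by $a^J$, and each other variable by its cube centre, or by zero if it is outside the box. In particular, $|m_t^*|\le B_0$.

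Let $U$ be the exponential function on $[-B_0,B_0]$, extended along its tangents, so that $c\le U'\le C$. Let $I_t$ indicate that $\|x_t^J-a^J\|\le r$. Put
$$Y_t=\min\{e^{\theta\cdot y_t^J-|\theta|^2/2},\,1/r\},\qquad b_t=U(m_t^*)-\mathbb E[Y_t\mid\mathcal F_{t-1},x_t].$$
Truncation changes the conditional mean by at most $Cr$, because the conditional second moment is at most $C$.

When $I_t=1$, we thus have $|b_t|\le CDr$ unless a variable in $\bar J\setminus J$ is outside the box. By Chebyshev's inequality, that event has conditional probability at most $Ddr^2$. It is conditionally independent of $I_t$, and $|b_t|\le C$ always. Therefore
$$\mathbb E_t[I_tb_t^2]\le CD^2r^{2+d|J|}.\tag{11}$$

*Online regression.* At even times, run exponential weights on the vertices of the $\ell^1$ ball of radius $W$. Let $\beta_t$ be the weighted mean of the vertices, put $m_t=\langle\beta_t,\chi(x_t)\rangle$, and use the linear loss given by
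$$\nabla_t=I_t\,(U(m_t)-Y_t)\,\chi(x_t).$$
Then $\beta_t$ is $\mathcal F_{t-1}$-measurable, and $\|\nabla_t\|\le G:=C(W+1/r)$.

With $E$ experts, $n$ rounds and losses in $[0,1]$, exponential weights has regret at most $\sqrt{(n/2)\log E}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). After rescaling,
$$\operatorname{av}\langle\nabla_t,\beta_t-\beta^*\rangle\le CWG\sqrt{\log(2NP)/T}.$$
On the other hand, $U'\ge c$ and Young's inequality give
$$\begin{aligned}\mathbb E_t\langle\nabla_t,\beta_t-\beta^*\rangle&=\mathbb E_t\big[I_t\,(U(m_t)-U(m_t^*)+b_t)(m_t-m_t^*)\big]\\&\ge c\,\mathbb E_t[I_t(m_t-m_t^*)^2]-C\,\mathbb E_t[I_tb_t^2].\end{aligned}$$
Apply (P2) with $B=2WG$, and take a union bound over $J$, $\theta$ and the probes. For the stated $T$, the average regret and the deviation are both at most $r^{2+d|J|}$. With (11), this yields
$$\operatorname{av}\,\mathbb E_t[I_t(m_t-m_t^*)^2]\le CD^2r^{2+d|J|}.\tag{12}$$

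*Extracting one summand.* A vector $\beta$ assigns a step function to variable $i$. Let $\Psi_\ell(\beta)$ be its mean on the cube of radius $\rho$ around $a_\ell^{(i)}$, minus its mean on the cube of radius $\rho$ around $a_0^{(i)}$.

Condition on $\mathcal F_{t-1}$ and on all variables of $x_t$ except $i$. Then $m_t-m_t^*$ is a constant plus the step function of $\beta_t-\beta^*$ evaluated at $x_t^{(i)}$. On one of the two cubes, its mean has magnitude at least $|\Psi_\ell(\beta_t-\beta^*)|/2$. By (P1),
$$\mathbb E_t[I_t(m_t-m_t^*)^2]\ge c\,r^{d|J|}\rho^d\,\Psi_\ell(\beta_t-\beta^*)^2.$$
Combining this with (12) and Jensen's inequality gives $|\Psi_\ell(\operatorname{av}\beta_t)-\Psi_\ell(\beta^*)|\le C\rho$. By Lipschitz continuity, $\Psi_\ell(\beta^*)$ is within $C\rho$ of (10). So $\exp\Psi_\ell(\operatorname{av}\beta_t)$ is the required estimate.

The regression does not depend on $i$, and each round costs $O(NP)$ operations. ∎

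### C.2 Proof of Theorem 4.5

Put $w_k=h\,\partial_iF_J(a,s_k)$. By additivity, these are all the true steps. As in (2), $\|z_{\ell k}-z_{0k}-\ell w_k\|\le\eta$.

Search over $K'\le K$, weights $\pi'_{\ell k}\in[p,1]$, and vectors $z'_{\ell k},w'_k\in[-L,L]^J$, where $k\in[K']$ and all values lie on grids of mesh at most $\rho$. Write $\nu'_\ell=\sum_k\pi'_{\ell k}\delta_{z'_{\ell k}}$. Select any candidate that meets two conditions:

- $\|z'_{\ell k}-z'_{0k}-\ell w'_k\|\le2\eta$ for all $\ell$ and $k$;
- every ratio $\nu'_\ell[\theta]/\nu'_0[\theta]$ is within $C\rho$ of its estimate from Lemma C.1.

There are at most $\rho^{-C}$ candidates, and the rounded true parameters qualify.

For the selected candidate, consider the convolutions
$$\mu=\nu_\ell*\nu'_0,\qquad \mu'=\nu'_\ell*\nu_0.$$
Cross-multiplying the ratios gives $|\mu[\theta]-\mu'[\theta]|\le C\rho$ for all $\theta\in\Theta$. Each measure has at most $M$ atoms. These lie in $[-2L,2L]^J$ and have mass at least $p^2$.

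With exponentials taken coordinatewise, define
$$Q(z)=\prod_{b\in\operatorname{supp}\mu}|e^z-e^b|^2.$$
This is a linear combination of the functions $e^{\theta\cdot z}$, $\theta\in\Theta$, with coefficients bounded by $C$. Since $\int Q\,d\mu=0$, we get $\int Q\,d\mu'\le C\rho$. Every atom $z$ of $\mu'$ therefore satisfies
$$\min\{1,\operatorname{dist}(z,\operatorname{supp}\mu)\}^{2M}\le C\rho.$$
The same argument applies with $\mu$ and $\mu'$ exchanged. For small $c_2$, their supports are thus within Hausdorff distance $\eta$, for every $\ell$.

Now consider two families of at most $M$ sequences, each indexed by $(k,k')$:
$$z_{0k}+z'_{0k'}+\ell w_k\qquad\text{and}\qquad z_{0k}+z'_{0k'}+\ell w'_{k'}.$$
The first follows the atoms of $\mu$ within $\eta$, and the second follows those of $\mu'$ within $2\eta$. At every $\ell$, each member of either family is therefore within $4\eta$ of the other family. By Lemma A.1, the sets $\{w_k\}$ and $\{w'_{k'}\}$ are within Hausdorff distance $8\eta$.

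Thresholding the $w'_{k'}$ as in (3) returns $\mathfrak C_i|_J$ at every good probe, so a majority vote returns the trace.

Run this procedure first with $J=\{j\}$ for all $j$ and all $i\ne j$. This gives the summary graph. Lemma A.2 then needs at most $N\Delta$ further traces. Since $\rho$ is a constant multiple of $\gamma^{4K^2}$, the trajectory length is at most $(2\Delta/\gamma)^C\log(N/\delta)$, and the number of operations is at most $(2\Delta/\gamma)^CN^2\log^2(N/\delta)$. ∎
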